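# Quantile Regression of Recurrent Event Risk from First Events Alone

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Peng, Huang and Fu (2018) modeled the latent risk of a recurrent event by quantile regression, and relied on the recurrences to separate this risk from an unknown baseline. We ask whether the recurrences are needed. If one covariate is continuous and has a bounded effect, the time to the first event identifies the whole model, under a finite mean and a mild condition on the zeros of that effect. This extends the Elbers–Ridder theorem to effects that vary across subjects. If the coefficients are bounded and that effect stays away from zero, first events also attain the minimax rate of complete event histories with a known baseline. The rate is $(\log\log n/\log n)^q$ for coefficients of smoothness $q$. The loss falls on the baseline, whose minimax rate over bounded coefficients deteriorates from $n^{-1/2}$ to $n^{-\Theta(1/\log\log n)}$. With only a binary covariate, identification can fail.

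## 1. Introduction

Patients with a chronic disease may suffer the same adverse event many times, and they differ widely in how often. Ma et al. (2018) described this variation through a latent risk $\gamma$. Given $\gamma$, events follow a Poisson process with mean function $\gamma\mu(t)$, and the quantiles of $\log\gamma$ are linear in the covariates. A covariate may therefore act differently on frail and on robust patients, which the shared frailty model of Wang, Qin and Chiang (2001) does not allow.

Their method uses recurrences twice. The timing of events within subjects estimates $\mu$, and the number of events carries information on $\gamma$. Both uses require that an event leave the later risk unchanged, which is doubtful when treatment is adjusted after each episode. The time to the first event is free of this difficulty. In this work we ask what is lost if all later events are discarded.

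One might expect to lose identification, since a population hazard confounds the baseline with the early removal of frail subjects. Elbers and Ridder (1982) and Heckman and Singer (1984) separated the two by assuming that covariates multiply every subject's hazard by the same factor. Under that assumption, Ridder (1990) described the ambiguity left without moment conditions, and Horowitz (1999) obtained polynomial rates. The quantile model abandons precisely this assumption. The standard substitutes are repeated spells (Honoré, 1993) and time-varying covariates (Brinch, 2007). Liu (2026) examines how little a single event time reveals without such structure.

Rates are known in related problems that have no unknown baseline. Poisson mixing distributions can be estimated only at logarithmic rates (Hengartner, 1997; Roueff and Rydén, 2005; Miao et al., 2021). Hausman et al. (2021) study quantile regression with a noisy response observed on a known scale. We know of no identification theorem or minimax rate for quantile-varying effects from one event time with an unspecified baseline.

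We show that one continuous covariate can replace the recurrences. It restores identification (Theorem 1), and it yields the optimal rate for the quantile coefficients (Theorem 2). The second conclusion holds even though the baseline can no longer be estimated at any polynomial rate (Theorem 3). The main tool is an explicit differential operator in the covariate, which separates an error in the baseline from an error in the risk distribution one moment at a time.

Section 2 gives the model, and Section 3 the estimator and the theorems. Section 4 contains examples and Section 5 some remarks. Proofs are in the Appendices.

## 2. The Model

Let $X=(1,\tilde X^\top)^\top$ be a covariate vector with support $\mathcal X\subset\mathbb R^p$, and let $[0,\nu]$ be the study period. Given $(X,\gamma)$, the event process $N^*$ is Poisson with mean function $\gamma\mu(t)$. The baseline $\mu$ is continuous and nondecreasing, with $\mu(0)=0$ and $\mu(\nu)=1$. The conditional quantiles of the risk are
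$$Q_\gamma(\tau\mid x)=\exp\{x^\top\beta(\tau)\},\qquad 0<\tau<1,\quad x\in\mathcal X. \tag{2.1}$$
The parameter is $\theta=(\beta,\mu)$. We assume that the censoring time $C\in[0,\nu]$ satisfies:

(i) $C$ is independent of $(\gamma,N^*)$ given $X$;

(ii) $\Pr(C=\nu\mid X)\ge c_0$ for some $c_0>0$.

The law of $(X,C)$ is fixed throughout.

The *complete data* are $n$ independent copies of $\{X,C,N^*(\cdot\wedge C)\}$. With $T$ the time of the first event, the *first-event data* are $n$ independent copies of $\{X,T\wedge C,I(T\le C)\}$. Define
$$G(s,x)=\int_0^1\exp\{s\,e^{x^\top\beta(\tau)}\}\,d\tau .$$
Then
$$S(t\mid x)\doteq\Pr(T>t\mid X=x)=G\{-\mu(t),x\}. \tag{2.2}$$
This function is continuous in $x$, so the law of the first-event data determines it on $[0,\nu]\times\mathcal X$.

Our identification theorem and upper bounds use only (2.2) and the censoring assumptions. They remain valid however the process behaves after its first event.

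## 3. Identification and Estimation

### 3.1 Identifying equation

Suppose that $\mathcal X$ contains a segment $\{x_0+zv:0\le z\le1\}$ with $v\ne0$, as it does when one covariate varies over an interval with the others fixed. For $U$ uniform on $(0,1)$, put
$$A=x_0^\top\beta(U),\qquad B=v^\top\beta(U).$$
Thus $B$ is the effect of the continuous covariate on a randomly chosen subject.

If $B$ is bounded, $S(t\mid x_0+zv)$ is analytic in $z$. Its values on $[0,1]$ then determine it on $\mathbb R$, although (2.1) need not be a quantile function there. When $E|B|^{-1}<\infty$ and $\mu(t)>0$, Frullani's integral gives
$$\int_{-\infty}^{\infty}\{S(t\mid x_0+zv)-S(\nu\mid x_0+zv)\}\,dz=-E(|B|^{-1})\log\mu(t). \tag{3.1}$$
The risk distribution enters only through a constant, so (3.1) determines $\mu$ up to a power.

Integration over a regressor is familiar from Lewbel (2000), and the use of analyticity in covariates from Fox et al. (2012). The integral typically diverges when the effect changes sign. Theorem 1 covers that case by a weighted version.

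### 3.2 Estimation algorithm

Let $\Theta_q$ be one of the parameter classes defined below. Let $\mathcal X_0$ consist of the segment and $p$ linearly independent points of $\mathcal X$. Put $h_n=n^{-1/(p+4)}$.

*Step 1.* Form a grid $\mathcal G_n$ from these $p$ points and the points $x_0+jh_nv$, for integers $0\le j\le1/h_n$.

*Step 2.* For $x\in\mathcal G_n$, compute the Nelson–Aalen estimator $\hat\Lambda(t\mid x)$ from the first events of the subjects with $\|X_i-x\|\le h_n$, as in Beran (1981).

*Step 3.* Choose $\hat\theta=(\hat\beta,\hat\mu)\in\Theta_q$ to minimize, to within $h_n$,
$$\max_{x\in\mathcal G_n}\ \sup_{t\le\nu}\,|\hat\Lambda(t\mid x)+\log S_\theta(t\mid x)|.$$

For measurability, take the first suitable member of a sequence in $\Theta_q$ that is dense for the uniform distance between survival functions.

### 3.3 Identifiability and large sample properties

We use the following conditions.

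**C1.** (a) $\mathcal X$ is compact, spans $\mathbb R^p$, and contains the segment of Section 3.1. (b) $\Pr(\|X-x\|\le h)\ge c_0h^p$ for all $x\in\mathcal X$ and $0<h\le1$.

**C2.** $B$ is bounded, $\Pr(B\ne0)>0$, and $E(|B|^{\epsilon-1};B\ne0)<\infty$ for every $\epsilon\in(0,1)$.

**C3.** $\|\beta(\tau)\|\le K$ and $v^\top\beta(\tau)\ge1/K$ for all $\tau$.

**C4.** $\beta$ has $q$ continuous derivatives on $[0,1]$, each bounded by $K$, and $x^\top\beta'(\tau)\ge1/K$ for all $\tau$ and $x\in\mathcal X$.

Condition C1 permits a mixture of discrete and continuous covariates. The integrability in C2 holds if $\Pr(0<|B|\le u)=O(u)$ as $u\to0$. The effect may thus change sign, or vanish on a range of quantiles. Condition C3 gives one covariate an effect of constant sign, and places no sign restriction on the others.

Let $\Theta_1$ contain all parameters satisfying C3, with no smoothness assumed. For an integer $q\ge2$, let $\Theta_q$ contain those satisfying C3 and C4. The constant $K\geq1$ is fixed, and for the lower bounds it is large enough in terms of $q$ and $\mathcal X$. The letters $c$ and $M$ denote positive constants that may change from line to line and depend on neither $n$ nor $\theta$. Put
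$$r_n=\frac{\log\log n}{\log n}.$$

**Theorem 1.** *Assume C1(a). Suppose that $\theta$ and $\tilde\theta$ give the same law to the first-event data, that $\theta$ satisfies C2, and that $\tilde B$ is bounded. Then $\tilde\mu=\mu^\alpha$ for some $\alpha>0$. If $E(\gamma\mid X=x_0)$ is finite under both parameters, then $\tilde\theta=\theta$.*

The proof uses monotonicity in $\tau$ only in its last sentence. It therefore also identifies $\mu$ and the conditional laws of $\gamma$ when $\beta(U)$ is replaced by any random vector independent of $X$, under the same conditions.

Let $\mathcal R_n^{\rm first}$ denote the minimax risk
$$\inf_{\check\beta}\sup_{\theta\in\Theta_q}E_\theta\int_0^1\|\check\beta(\tau)-\beta(\tau)\|\,d\tau$$
over estimators based on first-event data. Let $\mathcal R_n^{\rm all}$ be the same quantity for estimators that are given the complete data and the true $\mu$.

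**Theorem 2.** *Under C1, for each $q\ge1$ and all large $n$,*
$$c\,r_n^q\le\mathcal R_n^{\rm all}\le\mathcal R_n^{\rm first}\le M\,r_n^q .$$
*The estimator of Section 3.2 attains the upper bound.*

**Theorem 3.** *Under C1, for first-event data and all large $n$,*
$$n^{-M/\log\log n}\le\inf_{\check\mu}\sup_{\theta\in\Theta_1}E_\theta\|\check\mu-\mu\|_\infty\le n^{-c/\log\log n}.$$
*Over $\Theta_q$ with $q\ge2$, the same upper bound holds, and the risk is at least $n^{-M/\log\log\log n}$. The estimator of Section 3.2 attains the upper bounds.*

The lower bound in Theorem 2 is a standard moment-matching argument, and the new content is the upper bound. The lower bound does show that the root-$n$ rate of Ma et al. (2018), derived under an invertibility condition, cannot hold uniformly over $\Theta_q$.

With complete data, the pooled event times of subjects with $C=\nu$ form a sample from the distribution function $\mu$, which is therefore estimable at rate $n^{-1/2}$. By Theorem 3, first events give no polynomial rate at any finite smoothness. Treating so large a baseline error as arbitrary noise in a moment inversion would give only $(r_n\log\log n)^q$ for $\beta$. Theorem 2 avoids this loss because the same time change must serve every covariate value.

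## 4. Examples

### 4.1 A binary covariate is not enough

Let $\xi_1,\xi_2$ be independent with a common law on $[2,3]$. Take $\gamma=\xi_1$ in a control group and $\gamma=\xi_1+\xi_2$ in a treated group. Model (2.1) holds with bounded coefficients and a treatment effect of at least $\log(4/3)$ at every quantile. The treated survival function is always the square of the control one.

Now replace the law of $\xi_1$ by any other law on $[2,3]$ with the same value of $Ee^{-\xi_1}$. If $\ell$ and $\tilde\ell$ are the two Laplace transforms, then $\tilde\mu=\tilde\ell^{-1}\circ\ell\circ\mu$ is a valid baseline and reproduces both survival functions. Hence the segment in C1 cannot be replaced by its two endpoints.

### 4.2 The designs of Ma et al.

Their homogeneous design with normal errors has $B=1$ and lognormal risk, so Theorem 1 identifies it from first events. With $t_3$ errors the mean risk is infinite, and the theorem determines $\mu$ up to a power. For constant slopes this ambiguity is real (Ridder, 1990). Their heteroscedastic design has unbounded slopes and is not covered.

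In their analysis of the DURABLE trial, baseline fasting insulin has a clearly negative average effect, and constancy of that effect is not rejected. With its sign reversed, it is a natural candidate for the direction $v$. We have not reanalyzed these data.

## 5. Discussion

With a continuous risk factor, recurrences improve the minimax rate for the baseline but not for the quantile coefficients. The Poisson assumption after the first event can thus be dropped without changing the order of accuracy for $\beta$.

This is a statement about rates. Complete histories may be far more accurate at realistic sample sizes, and we do not give an efficient implementation of Step 3. We also leave open the rate when the effect changes sign, and the gap in Theorem 3 for $q\ge2$.

## Appendices

### Appendix A: Proof of Theorem 1

Define $F(u,z)=E\exp(-e^{u+A+zB})$, and $\tilde F$ likewise. Since $|\exp(-e^y)|\le1$ for $|\operatorname{Im}y|\le\pi/2$ and the slopes are bounded, both functions are real analytic on $\mathbb R^2$. Each of $F(\cdot,0)$ and $\tilde F(\cdot,0)$ maps $\mathbb R$ onto $(0,1)$ with negative derivative. Hence $\psi=\tilde F(\cdot,0)^{-1}\circ F(\cdot,0)$ is real analytic on $\mathbb R$, with $\psi'>0$.

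By (2.2), $\mu$ and $\tilde\mu$ vanish together, and elsewhere $\log\tilde\mu=\psi(\log\mu)$. In particular $\psi(0)=0$. Also $F(u,z)=\tilde F\{\psi(u),z\}$ on $(-\infty,0]\times[0,1]$, and therefore on $\mathbb R^2$. With $g(y)=e^y\exp(-e^y)$, differentiation in $u$ gives
$$Eg(u+A+zB)=\psi'(u)\,Eg\{\psi(u)+\tilde A+z\tilde B\}.$$
Letting $z\to\infty$ shows that the contributions of $\{B=0\}$ and $\{\tilde B=0\}$ agree. Subtract them, multiply by $|z|^{-\epsilon}$ with $0<\epsilon\le1/2$, and integrate over $z$. Tonelli's theorem gives
$$J_\epsilon(u)=\psi'(u)\tilde J_\epsilon\{\psi(u)\}, \tag{A.1}$$
where
$$J_\epsilon(u)=E\{|B|^{\epsilon-1}k_\epsilon(u+A);B\ne0\},\qquad k_\epsilon(y)=\int|w-y|^{-\epsilon}g(w)\,dw .$$

We claim that, uniformly in $y$,
$$k_\epsilon(y)=(1+|y|)^{-\epsilon}\{1+O(\epsilon)\}. \tag{A.2}$$
Put $\ell=\log\{|w-y|/(1+|y|)\}$. By convexity, $|e^{-\epsilon\ell}-1|\le2\epsilon e^{|\ell|/2}$. By the triangle inequality, $e^{|\ell|}\le(1+|w|)(1+|w-y|^{-1})$. Thus $\int e^{|\ell|/2}g(w)\,dw$ is bounded in $y$, and (A.2) follows from $\int g=1$.

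By C2, $0<J_\epsilon<\infty$, and (A.1) gives the same for $\tilde J_\epsilon$. For fixed $u,u'$, (A.2) shows that $k_\epsilon(u+a)/k_\epsilon(u'+a)\to1$ uniformly in $a$ as $\epsilon\to0$. Hence $J_\epsilon(u)/J_\epsilon(u')\to1$, and likewise for $\tilde J_\epsilon$. Taking ratios in (A.1) yields $\psi'(u)=\psi'(u')$. So $\psi(u)=\alpha u$ and $\tilde\mu=\mu^\alpha$.

If both means are finite, then as $\mu(t)\downarrow0$, $1-S(t\mid x_0)$ is asymptotic to both $\mu(t)Ee^A$ and $\mu(t)^\alpha Ee^{\tilde A}$. Hence $\alpha=1$. For each $x\in\mathcal X$, the two Laplace transforms of $\gamma$ now agree on $[0,1]$, so the two laws agree. Their quantile functions agree too, and since $\mathcal X$ spans $\mathbb R^p$, $\tilde\beta=\beta$. $\square$

### Appendix B: Proofs of Theorem 2 and the upper bound in Theorem 3

Fix $\Gamma\ge2$ and an integer $\kappa$ such that, throughout $\Theta_1$, $\gamma\in[1/\Gamma,\Gamma]$ and $KB\in[1,\kappa]$. Write $[s^k]f$ for the coefficient of $s^k$ in $f$.

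**Lemma 1.** *For integers $d\ge1$ and $k\ge2$, let*
$$P(y)=\Big(1-\frac y{\kappa k}\Big)^d\prod_{i=\kappa+1}^{\kappa k}\Big(1-\frac yi\Big).$$
*If $1\le y\le\kappa$ and $2\le j\le k$, then $P(y)\ge2^{-d-\kappa k}$ and*
$$\binom{k-1}{j-1}|P(jy)|\le\{2e^{1-d/(\kappa k)}\}^{j-1}P(y).$$

*Proof of Lemma 1.* The first factor of $P(y)$ is at least $2^{-d}$. The product is at least $\binom{\kappa k}{\kappa}^{-1}\ge2^{-\kappa k}$.

In $|P(jy)|/P(y)$, the first factor contributes at most $\exp\{-(j-1)d/(\kappa k)\}$. The other factors are $|i-jy|/(i-y)$. Suppose $r$ of them have $i\le jy$. Their numerators multiply to at most $r!$ and their denominators to at least $r!$, so together they contribute at most one.

Each factor with $i>jy$ equals $1-(j-1)y/(i-y)\le e^{-(j-1)/i}$. Keeping only those with $i>\kappa j$, we bound their product by
$$\Big(\frac{\kappa j+1}{\kappa k+1}\Big)^{j-1}\le\Big(\frac{2j}k\Big)^{j-1}.$$
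Finally, $\binom{k-1}{j-1}(j/k)^{j-1}\le j^j/j!\le e^{j-1}$. $\square$

The next lemma is the central estimate. Write $m_k(x)=\int_0^1e^{kx^\top\beta(\tau)}d\tau$.

**Lemma 2.** *For every $H>0$ there is $c_H>0$ with the following property. Let $\theta,\tilde\theta\in\Theta_1$ satisfy $|S-\tilde S|\le\delta$ on $[0,\nu]\times\mathcal X_0$, and put*
$$L=\lfloor c_H\log(1/\delta)/\log\log(1/\delta)\rfloor .$$
*If $\delta$ is small enough, uniformly in $\theta$ and $\tilde\theta$, then*
$$\|\mu-\tilde\mu\|_\infty\le e^{-HL},\qquad \max_{k\le L}\sup_{x\in\mathcal X_0}|m_k(x)-\tilde m_k(x)|\le e^{-HL}.$$

*Proof of Lemma 2.*

*Step 1: an analytic time change.* Define $\phi$ by $\tilde G\{\phi(s),x_0\}=G(s,x_0)$. Then $\phi(0)=0$, and $\phi$ maps $[-1,0]$ into $[-\Gamma^2,0]$, where $\partial_s\tilde G(\cdot,x_0)$ is bounded below. Therefore
$$|\tilde\mu(t)+\phi\{-\mu(t)\}|\le M\delta. \tag{B.1}$$
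Since $\mu$ takes every value in $[0,1]$, the function
$$R(s,x)=\tilde G\{\phi(s),x\}-G(s,x)$$
is bounded by $M\delta$ on $[-1,0]\times\mathcal X_0$.

The functions $G$ and $\tilde G$ are entire in $(s,x)$ and uniformly bounded on bounded sets. By the inverse function theorem, $\phi$ is holomorphic and uniformly bounded on a disc $|s|<2\rho$, with $\rho\in(0,1)$ independent of the parameters.

We use the two-constants theorem in the following form. A holomorphic function bounded by $M$ on a disc, and by $\delta$ on a fixed segment inside it, is $O(\delta^{\omega})$ on any fixed smaller disc, where $\omega>0$ depends only on the geometry. Apply this in $s$, then in $z$, and use Cauchy's inequality. For some $\omega\in(0,1)$, the coefficients $R_k(x)=[s^k]R(s,x)$ satisfy
$$|R_k(x)|\le M\delta^\omega\rho^{-k}, \tag{B.2}$$
both for $x\in\mathcal X_0$ and for $x=x_0+zv$ with complex $|z|\le1$.

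*Step 2: a triangular system.* Put $\sigma=\phi'(0)\in[\Gamma^{-2},\Gamma^2]$ and $m_j^*=\sigma^j\tilde m_j$. Write
$$\phi(s)=\sigma s\{1+a(s)\},\qquad a(s)=\sum_{i\ge1}a_is^i/i!.$$
Comparing coefficients gives $R_1=m_1^*-m_1$ and, for $k\ge2$,
$$(k-1)!\,R_k=a_{k-1}m_1^*+\sum_{j=2}^{k-1}c_{kj}m_j^*+\frac{m_k^*-m_k}{k}, \tag{B.3}$$
where $c_{kj}=\{(k-1)!/j!\}[s^{k-j}](1+a)^j$ involves only $a_1,\dots,a_{k-2}$.

Fix an integer $d_0$ with $e^{d_0/(2\kappa)}\ge10\Gamma^3$, and set
$$\eta=4e^{-d_0L/(4\kappa)},\qquad c_H=\frac{\omega}{2(d_0+\kappa+2)}.$$
For small $\delta$, we have $L2^L\eta\le1/2$ and $\delta^{\omega/2}\le\eta/2$. We prove by induction on $k=2,\dots,L$ that $|a_{k-1}|\le\eta$.

Suppose that $|a_i|\le\eta$ for $i\le k-2$. For $2\le j<k$ and $r=k-j$, comparison with $\eta e^s$ gives $|[s^r]a^l|\le\eta^ll^r/r!$. Since $l^r\le2^{(l-1)L}$,
$$|[s^r](1+a)^j|\le\frac1{r!}\sum_{l\ge1}(j\eta)^l2^{(l-1)L}\le\frac{2j\eta}{r!}.$$
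Consequently
$$|c_{kj}|\le2\eta\binom{k-1}{j-1}. \tag{B.4}$$

*Step 3: isolating $a_{k-1}$.* Take $P$ from Lemma 1 with $d=d_0L$, and define
$$\mathcal Df=P\Big(K\frac{d}{dz}\Big)f(x_0+zv)\Big|_{z=0}.$$
Then $\mathcal Dm_j=E\{e^{jA}P(jKB)\}$ and $\mathcal Dm_j^*=E\{(\sigma e^{\tilde A})^jP(jK\tilde B)\}$. Both $e^A$ and $\sigma e^{\tilde A}$ lie in $[\Gamma^{-3},\Gamma^3]$. Lemma 1 thus gives, for $2\le j\le k$,
$$\binom{k-1}{j-1}|\mathcal Dm_j|\le\lambda^{j-1}\mathcal Dm_1,\qquad\lambda=2\Gamma^3e^{1-d_0L/(\kappa k)},$$
and the same inequality for $m^*$. By the choice of $d_0$,
$$\lambda\le e^{-d_0L/(2\kappa k)}\le\tfrac1{10},\qquad\lambda^{k-1}\le\eta/4 .$$
Apply $\mathcal D$ to (B.3), and use (B.4) and $\mathcal Dm_1\le\mathcal Dm_1^*+|\mathcal DR_1|$. This gives
$$|a_{k-1}|\le\frac{2\eta}9+\frac\eta4+\frac{(k-1)!\,|\mathcal DR_k|+|\mathcal DR_1|}{\mathcal Dm_1^*}. \tag{B.5}$$

Let $d_1=(d_0+\kappa)L$. The polynomial $P$ has degree at most $d_1$, and its absolute coefficients sum to at most $2^{d_1}$. By Cauchy's inequality,
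$$|\mathcal Df|\le(2K)^{d_1}d_1!\sup_{|z|\le1}|f(x_0+zv)|.$$
Also $\mathcal Dm_1^*\ge\Gamma^{-3}2^{-d_1}$. By (B.2), for small $\delta$ the last term of (B.5) is at most
$$\delta^\omega\exp\{(d_0+\kappa+2)L\log L\}\le\delta^{\omega/2}\le\eta/2 .$$
This completes the induction.

*Step 4: the scale.* In this step $M$ does not depend on $d_0$, although the threshold for $\delta$ does. Equations (B.2)–(B.4) now give
$$|m_k^*(x)-m_k(x)|\le M^L\eta,\qquad k\le L,\quad x\in\mathcal X_0.$$
Sum the Taylor series at $x_0$. The terms with $k>L$ contribute at most $2\sum_{k>L}\Gamma^{3k}/k!=o(\eta)$. Hence $|\tilde G(\sigma s,x_0)-G(s,x_0)|\le M^L\eta$ on $[-1,0]$, and so $|\phi(s)-\sigma s|\le M^L\eta$ there.

By (B.1), $\|\tilde\mu-\sigma\mu\|_\infty\le M^L\eta$. At $t=\nu$ this says $|\sigma-1|\le M^L\eta$. Both quantities in the lemma are therefore at most $M^L\eta$, which is below $e^{-HL}$ if $d_0$ is large enough. $\square$

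**Lemma 3.** *There is $H\ge1$ such that, if $\theta,\tilde\theta\in\Theta_q$ satisfy the moment bound of Lemma 2 and $L$ is large, then $\int_0^1\|\beta-\tilde\beta\|\,d\tau\le ML^{-q}$.*

*Proof of Lemma 3.* Fix one of the $p$ linearly independent points. Let $Q,\tilde Q$ be the two quantile functions of $\gamma$ there, and let $\Delta$ be the difference of the distribution functions. Since $\int|Q-\tilde Q|=\|\Delta\|_1$ and the logarithm is Lipschitz on $[1/\Gamma,\Gamma]$, it suffices to bound $\|\Delta\|_1$.

A polynomial of degree at most $L$ that is bounded on a subinterval of $[1/\Gamma,\Gamma]$ of length at least $c$ has coefficients $O(M^L)$. For $H$ large, its expectations under the two laws therefore differ by at most $e^{-L}$. By Jackson's theorem, such polynomials approximate 1-Lipschitz functions to within $M/L$, up to an additive constant. Kantorovich duality gives $\|\Delta\|_1\le M/L$, as in Kong and Valiant (2017). This settles $q=1$.

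Let $q\ge2$. Each law is supported on an interval of length at least $c$, on which its distribution function has bounded $C^q$ norm and derivative at least $c$. Let $u$ be the larger of the distances between corresponding endpoints. As $Q-\tilde Q$ is Lipschitz, the case $q=1$ shows that $u$ and $\|\Delta\|_2$ tend to zero uniformly as $L\to\infty$.

At one endpoint of the intersection $J$ of the supports, $|\Delta|\ge cu$. On $J$ the second derivative of $\Delta$ is bounded, so the Gagliardo–Nirenberg inequality gives
$$u\le M\sup_J|\Delta|\le M\|\Delta\|_2^{4/5}.$$
Extend $\Delta|_J$ to the union of the supports by its Taylor polynomials of order $q$ at the endpoints of $J$. The extension differs from $\Delta$ by $O(u)$ on a set of length $O(u)$. By Jackson's theorem it lies within $ML^{-q}$ of a polynomial $\pi$ of degree less than $L$. Integration by parts gives $|\int\pi\Delta|\le e^{-L}$, and thus
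$$\|\Delta\|_2^2=\int(\Delta-\pi)\Delta+\int\pi\Delta\le M\|\Delta\|_2(L^{-q}+u^{3/2})+e^{-L}.$$
Since $u^{3/2}\le M\|\Delta\|_2^{6/5}$, that term can be absorbed on the left. Hence $\|\Delta\|_1\le M\|\Delta\|_2\le ML^{-q}$. $\square$

*Proof of the upper bounds in Theorems 2 and 3.* The cumulative hazard $\Lambda=-\log S$ has a density with respect to $d\mu(t)$ that is bounded and Lipschitz in $x$, uniformly on $\Theta_1$.

Fix $x\in\mathcal G_n$, and let $Y(t)$ be the number at risk in Step 2 of the algorithm. Then $Y(\nu)$ is binomial with mean at least $cnh_n^p$, so $E\{1+Y(\nu)\}^{-1}\le M/(nh_n^p)$. On $\{Y(\nu)>0\}$, the compensator of $\hat\Lambda(\cdot\mid x)$ lies within $Mh_n$ of $\Lambda(\cdot\mid x)$. The martingale part has predictable variation at most $M/\{1+Y(\nu)\}$. Doob's inequality and a union bound over the $O(1/h_n)$ grid points give
$$\Pr\Big\{\max_{x\in\mathcal G_n}\sup_t|\hat\Lambda-\Lambda|>Mh_n\Big\}\le\frac M{nh_n^{p+3}}=Mh_n .$$
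Outside this event, Step 3 of the algorithm and Lipschitz continuity in $x$ give $|S_{\hat\theta}-S_\theta|\le Mh_n$ on $[0,\nu]\times\mathcal X_0$. Lemmas 2 and 3 apply with $L\asymp1/r_n$. The losses are bounded, so the two risks are at most $M(L^{-q}+h_n)$ and $e^{-L}+Mh_n$. $\square$

*Proof of the lower bound in Theorem 2.* Take $\mu(t)=t/\nu$ and $\gamma=\xi\exp(X^\top v/\|v\|^2)$, with $\xi\in[1,2]$ independent of $X$. Let $N=\lceil3/r_n\rceil$. Writing $y=(3+\cos\vartheta)/2$ with $0\le\vartheta\le\pi$, put
$$W(y)=cN^{-q}\sin^{2q+1}\vartheta\,\cos\{(N+2q+2)\vartheta\}.$$
Each differentiation in $y$ costs a factor $O(N)$ and at most two powers of $\sin\vartheta$. So $\|W\|_{C^q}\le1/2$ for small $c$, while $\|W\|_1\asymp N^{-q}$. Orthogonality of cosines shows that $W$ is orthogonal to all polynomials of degree less than $N$.

The distribution functions $y-1$ and $y-1+W(y)$ for $\xi$ therefore share their first $N$ moments. They give two members of $\Theta_q$ whose coefficients are at $L_1$ distance at least $cN^{-q}$.

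Given $(X,C)$ and the event count, the event times have the same law under both. The count is mixed Poisson with conditional mean $\lambda\xi$, where $\lambda=\lambda(X,C)\le M$. Expanding its probabilities in powers of $\lambda\xi$ bounds the total variation distance for one subject by $\sum_{k>N}(4\lambda)^k/k!\le n^{-2}$. Le Cam's two-point inequality finishes the proof. $\square$

### Appendix C: Proof of the lower bounds in Theorem 3

We need a quantile model whose mixed moments can be adjusted freely at only exponential cost. We obtain it from a smooth graph on which no polynomial is too small. The existence of smooth curves with such a property, namely curves that are not pluripolar, goes back to Diederich and Fornæss (1982).

We use one fact from potential theory. Let $\mathcal E$ be a nondegenerate affine image of the Cantor set $\{\sum_{i\ge1}\epsilon_i\varrho^i:\epsilon_i\in\{0,1\}\}$, with $0<\varrho<1/2$. There are $M$ and $\alpha\in(0,1]$ such that every polynomial $P$ satisfies
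$$|P(w)|\le\exp\{M\deg(P)\operatorname{dist}(w,\mathcal E)^\alpha\}\sup_{\mathcal E}|P|,\qquad w\in\mathbb C. \tag{C.1}$$
This is the Bernstein–Walsh inequality (Ransford, 1995, Section 5.5), combined with Hölder continuity of the Green function of a uniformly perfect set (Białas and Volberg, 1993; Lithner, 1994).

Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,3/4]$. Define
$$b(y)=1+c_1\sum_{i\ge1}8^{-(q+1)i}\chi(8^{i-1}y),\qquad \mathcal C=\Big\{1+\sum_{i\ge1}(\epsilon_i+4\epsilon_i')8^{-i}:\epsilon_i,\epsilon_i'\in\{0,1\}\Big\}.$$
The function $b$ is $C^q$, and on $\mathcal C$ it equals $1+c_1\sum\epsilon_i'8^{-(q+1)i}$. Thus $\mathcal B=b(\mathcal C)$ is a Cantor set. For each $w\in\mathcal B$, the set $\{y\in\mathcal C:b(y)=w\}$ is a translate of the Cantor set with $\varrho=1/8$.

Put $z(x)=v^\top(x-x_0)/\|v\|^2$. Choose $c_1>0$ so small that $b\le2$ and $|z(x)b'(y)|\le1/4$ for $x\in\mathcal X$. For any $\xi\in[1,2]$ independent of $X$, the risk
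$$\gamma=\xi\exp\{z(X)b(\xi)\} \tag{C.2}$$
is increasing in $\xi$. It therefore satisfies (2.1) and C3, with $B=b(\xi)$.

Let
$$N=\lceil3/r_n\rceil,\qquad D=\lceil2N\log N/\log\log N\rceil .$$
Set $D_k=2N$ for $k\le\sqrt N$, and $D_k=D$ otherwise. Let $\mathcal V$ be the space of real functions
$$h(y)=\sum_{k=0}^Ny^kP_k\{b(y)\},\qquad\deg P_k\le D_k .$$
If $q=1$, let $\Pi$ be the law on $\mathcal C$ with independent fair digits, and put $N_*=N$. If $q\ge2$, let $\Pi$ be uniform on $[1,2]$, and put $N_*=D$.

**Lemma 4.** *The polynomials $P_k$ are determined by $h$. If $\|h\|_{L_2(\Pi)}\le1$, then for $y$ in the support of $\Pi$ and $1\le j\le k\le N$,*
$$|h(y)|\le M^{N_*},\qquad|P_k\{jb(y)/k\}|\le M^{N_*(k-j+1)}.$$
*If $q\ge2$, then also $\|h\|_{C^q[1,2]}\le M^{N_*}$.*

*Proof of Lemma 4.* Apply (C.1) and Cauchy's inequality to $y\mapsto\sum_ky^kP_k(w)$, for each $w\in\mathcal B$. This gives $\sup_{\mathcal B}|P_k|\le M^N\sup_{\mathcal C}|h|$, which proves uniqueness. Normalize for now by $\sup_{\mathcal C}|h|=1$. A second use of (C.1) gives
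$$|P_k(w)|\le M^N\exp\{MD_k\operatorname{dist}(w,\mathcal B)^\alpha\}. \tag{C.3}$$

If $q\ge2$, (C.3) bounds $P_k$ by $M^D$ on $|w|\le3$. All the stated bounds follow under the present normalization.

If $q=1$ and $y\in\mathcal C$, then $\operatorname{dist}\{jb(y)/k,\mathcal B\}\le2(k-j)/k$. Since $D_kk^{-\alpha}\le MN$, (C.3) again gives the stated bounds. It also gives $|P_k|\le M^N$ within distance $D^{-1/\alpha}$ of $\mathcal B$, and hence $|P_k'|\le M^N$ within half that distance.

In both cases, $|h|\ge1/2$ at the points of $[1,2]$ within distance $M^{-N_*}$ of its maximizer on $\mathcal C$. This set has $\Pi$-measure at least $M^{-N_*}$, with a larger $M$. Thus $\|h\|_{L_2(\Pi)}\ge M^{-N_*}$, and changing the normalization proves the lemma. $\square$

*Proof of the lower bounds.* Let $\eta=e^{-M_1N_*}$, with $M_1$ a large constant, and put $\phi(s)=s+\eta s(1+s)$. Model 0 is (C.2) with $\xi\sim\Pi$ and baseline $\mu_0(t)=-\phi(-t/\nu)$. Model 1 will have baseline $\mu_1(t)=t/\nu$, so that $\|\mu_0-\mu_1\|_\infty=\eta/4$.

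For $1\le j\le k\le N$, put $t_{kj}=(k!/j!)[s^k]\phi^j$. The binomial theorem gives $t_{kk}=(1+\eta)^k$ and $0\le t_{kj}\le2(N^2\eta)^{k-j}$. Define a linear functional on $\mathcal V$ by
$$\mathcal Th=E_0P_0(B)+\sum_{k=1}^N\sum_{j=1}^kt_{kj}E_0\{\xi^jP_k(jB/k)\}.$$
For large $M_1$, Lemma 4 and a geometric sum give
$$|\mathcal Th-E_0h(\xi)|\le M^{N_*}\eta\,\|h\|_{L_2(\Pi)},$$
with $M$ independent of $M_1$. Let $h_0\in\mathcal V$ represent the functional $h\mapsto\mathcal Th-E_0h(\xi)$ in $L_2(\Pi)$. Taking $h=1$ shows that $\int h_0\,d\Pi=0$.

By Lemma 4, $M_1$ can be chosen so that $|h_0|\le1/2$ on the support of $\Pi$, and $\|h_0\|_{C^q}\le1/2$ if $q\ge2$. Let model 1 be (C.2) with $\xi\sim(1+h_0)\Pi$. Both models belong to $\Theta_q$, and $E_1h(\xi)=\mathcal Th$ for all $h\in\mathcal V$.

Write the two generating functions in terms of $z=z(x)$, and set $\Psi(s,z)=G_1(s,z)-G_0\{\phi(s),z\}$. Then $S_1(t\mid x)-S_0(t\mid x)=\Psi\{-t/\nu,z(x)\}$ and $\Psi(0,z)=0$. For $1\le k\le N$,
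$$k!\,l!\,[s^kz^l]\Psi=E_1\{\xi^k(kB)^l\}-\sum_{j=1}^kt_{kj}E_0\{\xi^j(jB)^l\}.$$
This vanishes for $l\le D_k$, as is seen by taking $h(y)=y^k\{kb(y)\}^l$. For every $l$, its absolute value is at most $5\cdot2^k(2k)^l$.

We now bound $\partial_s\Psi$ for $|s|\le1$ and $z\in z(\mathcal X)$ by splitting its series into three parts.

* The terms with $k\le\sqrt N$ contribute at most $M\sum_{l>2N}(M/\sqrt N)^l$.
* The terms with $\sqrt N<k\le N$ contribute at most $M\sum_{l>D}(MN/l)^l\le M\sum_{l>D}(\log N)^{-l/2}$.
* On $|s|=N$ we have $|\phi(s)|\le2N$, so $|\Psi|\le e^{MN}$. By Cauchy's inequality, the terms with $k>N$ contribute at most $e^{MN}\sum_{k>N}kN^{-k}$.

Each part is at most $M^NN^{-N}$. Since $N\log N\sim3\log n$, it follows that $|\partial_s\Psi|\le n^{-2}$ for large $n$.

The laws of one first-event observation are therefore within $n^{-2}$ in total variation, and those of the samples are within $1/n$. Le Cam's inequality bounds the minimax risk below by $c\eta$. Finally, $N_*\asymp\log n/\log\log n$ for $q=1$, and $N_*\asymp\log n/\log\log\log n$ for $q\ge2$. $\square$
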